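# The Exact Runtime of Noisy Optimization on the Bernoulli Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolet and Teytaud proved that minimizing $\|x-t\|$ in dimension $D$ to precision $\epsilon$, from win/loss observations, takes $\Omega(\log D/\epsilon)$ requests, and at most $O(\epsilon^{-1}\log\epsilon^{-1})$ when $D$ is fixed. We show that the complexity is $\Theta(D(D+\log\frac1\delta)/\epsilon)$ at confidence $1-\delta$. In high dimension it has a sharp threshold at $3\sqrt3\,D^2/\epsilon$. We also give lower and upper bounds for every monotone transformation of the sphere function.

## 1 Introduction

When a strategy is tuned by playing games, each evaluation returns one bit. The basic model for this situation is the *Bernoulli sphere*: a request at $x$ is lost with probability $\|x-t\|$, where $t\in\mathbb R^D$ is the unknown optimum. The noise vanishes at $t$, but more slowly than the signal.

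Rolet and Teytaud [1] proved for this model a lower bound $\Omega(\log D/\epsilon)$. Using Bernstein races, they obtained an upper bound $O(\epsilon^{-1}\log\epsilon^{-1})$ for fixed $D$. Races were later extended to transformed spheres and to noise that does not vanish [2, 3]. Decock and Teytaud [4] obtained bounds that are tight within logarithmic factors under a locality assumption. These works concern the exponent of $\epsilon$ in fixed dimension.

The role of the dimension is better understood for additive noise. Shamir [5] found a factor $D^2$ for quadratic functions, and Yu et al. [6] obtained tight Hessian-dependent bounds. Lower bounds of order $D(D+\log\frac1\delta)/\epsilon^2$ are known for linear bandits on the ball [7]. General convex bandit methods such as [8] guarantee a budget of order $\epsilon^{-2}$ on our problem. Faster rates are known when the standard deviation of the noise is at most $\|x-t\|$ [9, 10], but here it is about $\|x-t\|^{1/2}$.

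For $b\in[0,\frac12]$, the *sphere problem with offset $b$* is the following. The domain $X$ is the cube of diameter $1-b$ centered at the origin. The optimum and the requests lie in $X$, and a loss has probability $b+\|x-t\|$. Let $N_b^*(D,\epsilon,\delta)$ be the least budget with which some algorithm finds every $t$ to precision $\epsilon$ with probability at least $1-\delta$. The case $b=0$ is that of [1, Theorem 2]. Our results are as follows.

- **The exact order.** For all $D\ge1$, $\delta\le\frac14$ and $\epsilon$ below a universal constant,
$$N_b^*(D,\epsilon,\delta)\asymp D\Big(D+\log\frac1\delta\Big)\frac{b+\epsilon}{\epsilon^2}.\tag{1}$$
- **The exact constant**, which is the main result. For fixed $\delta\in(0,1)$, as $D\to\infty$ and $\epsilon\to0$ at arbitrary relative speeds,
$$N_0^*(D,\epsilon,\delta)=\big(3\sqrt3+o(1)\big)\frac{D^2}{\epsilon}.\tag{2}$$
- **All monotone profiles.** For a loss probability $g(\|x-t\|)$, with $g$ known and nondecreasing, one modulus of $g$ bounds the complexity from both sides (Corollary 1).

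To our knowledge these statements are new. The lower bounds apply to all randomized adaptive algorithms, with no locality assumption.

Throughout, $B(x,r)$ is a closed Euclidean ball, cubes are axis-parallel, and logarithms are natural. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants unless stated otherwise. The symbols $o_P$ and $O_P$ denote orders in probability.

Section 2 proves the lower bounds. Section 3 gives the algorithms that match them. Section 4 lists what remains open.

## 2 Lower bounds

A *profile* is a nondecreasing function $g:[0,\infty)\to[0,1]$. The framework is that of [1], except that the answer $1$ denotes a loss.

> **Algorithm 1. Noisy optimization framework.**
> For $n=1,\dots,N$:
> 1. The optimizer chooses $x_n$ from the past answers and its own random seed.
> 2. It receives $y_n=1$ with probability $g(r_n)$, where $r_n=\|x_n-t\|$, and $y_n=0$ otherwise.
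>
> It then outputs a point $\hat t$.

We prove the lower bounds for a random $t$, so they also hold in the worst case. After conditioning on the seed, $x_n$ and $\hat t$ are functions of $y=(y_1,\dots,y_N)$.

Put $\varphi=\arcsin\sqrt g$. For $s>0$, with $x$ uniform in $B(0,s)$, define
$$\omega(s)=\sup_{r\ge s}\big[\varphi(r+s/\sqrt D)-\varphi(r)\big],\qquad \nu(s)=2^{-D}\,\mathbb E\big[(\varphi(s)-\varphi(\|x\|))^2\big].$$
The first quantity is a Hellinger modulus, in the spirit of [11]. The second accounts for requests that fall near $t$ by chance.

**Theorem 1 (Every profile).** *There are universal constants $K,c>0$ with the following property. Let $g$ be a profile, and let $t$ be uniform on a cube of diameter at least $Ks$. If $N(\omega(s)^2+\nu(s))\le cD$, then every algorithm making $N$ requests in $\mathbb R^D$ satisfies $P(\|\hat t-t\|\le s)\le e^{-D}$.*

**Theorem 2 (The sphere).**

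*(i) For $\epsilon\le1/(4K)$ and $\delta\le\frac14$, we have $N_b^*\ge c\,D(D+\log\frac1\delta)(b+\epsilon)/\epsilon^2$.*

*(ii) Let $b=0$, let $t$ be uniform on $X/2$, and fix $\kappa<3\sqrt3$. As $D\to\infty$ and $\epsilon\to0$, all algorithms with $N\le\kappa D^2/\epsilon$ satisfy $P(\|\hat t-t\|\le\epsilon)\to0$.*

**Remark.** Here is the intuition for the constant. A request at small distance $r$ has Fisher information of trace about $1/r$. If $t$ is known only to precision $s$, then nearly all useful requests lie on one side of $t$, with a common displacement of length $s$. This displacement gives information about only one of the $D$ directions. The remaining information is $(r^2-s^2)/r^3$, and
$$\max_{r>0}\frac{r^2-s^2}{r^3}=\frac{2}{3\sqrt3\,s}.\tag{3}$$
Lemma 2 and Proposition 1 make this argument rigorous.

Both theorems use the next lemma. It is a change of measure of the kind used in PAC-Bayesian analysis.

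**Lemma 1.** *Let $t$ be uniform on a cube $Q$ of side $\ell$, and let $y\in\{0,1\}^N$ have law $p_t$ given $t$. Let $(q_z)_{z\in\mathbb R^D}$ be a measurable family of laws on $\{0,1\}^N$, bounded below by a positive constant. For $\xi\sim\mathcal N(0,\eta^2\mathrm{Id})$, put*
$$\Lambda(t,y)=\log p_t(y)-\mathbb E_\xi\log q_{t+\xi}(y),\qquad W=e^{3D\sqrt{\eta/\ell}}.$$
*Then, for every $F(t,y)\ge0$, every map $\hat t(y)$ and every $\epsilon>0$,*
$$\mathbb E\big[Fe^{-\Lambda}\big]\le W\sup_{z,y}\mathbb E_\xi F(z-\xi,y),\tag{4}$$
$$\mathbb E\big[\mathbf 1_{\|\hat t-t\|\le\epsilon}\,e^{-\Lambda}\big]\le W\,(1+D\eta^2/\epsilon^2)^{-D/2}.\tag{5}$$

**Proof of Lemma 1.** Let $h=\sqrt{\eta\ell}$, and consider the probability density
$$\pi(z)=(\ell+2h)^{-D}\exp\big(-\mathrm{dist}_{\ell_1}(z,Q)/h\big).$$
For $t\in Q$ we have $\mathbb E_\xi\log\pi(t+\xi)\ge-D\log(\ell+2h)-D\eta/h\ge\log(\ell^{-D}/W)$.

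Let $k(t,\xi,y)>0$ satisfy $\mathbb E_\xi\log k=0$. Jensen's inequality gives
$$\ell^{-D}p_t(y)e^{-\Lambda}\le W\,\mathbb E_\xi\big[\pi(t+\xi)\,q_{t+\xi}(y)\,k\big].$$
Multiply by $F$, sum over $y$, integrate over $t$, and substitute $z=t+\xi$. Since $\pi(z)q_z(y)$ has total mass one,
$$\mathbb E[Fe^{-\Lambda}]\le W\sup_{z,y}\mathbb E_\xi\big[F(z-\xi,y)\,k(z-\xi,\xi,y)\big].$$
The choice $k=1$ gives (4).

For (5), put $\sigma^2=\epsilon^2/D$, $a=\frac1{2(\sigma^2+\eta^2)}$ and $a'=\frac1{2\sigma^2}-a$, so that $a'\epsilon^2=aD\eta^2$. Take
$$F=e^{a'(\epsilon^2-\|t-\hat t\|^2)},\qquad k=e^{a(\|t+\xi-\hat t\|^2-\|t-\hat t\|^2-D\eta^2)}.$$
Then $F$ dominates the indicator in (5). At $t=z-\xi$,
$$Fk=\exp\big(a\|z-\hat t\|^2-\|z-\xi-\hat t\|^2/(2\sigma^2)\big).$$
The Gaussian expectation of this expression is $(1+\eta^2/\sigma^2)^{-D/2}$. $\square$

**Proof of Theorem 1.** Take $K=e^{16}$, $c\le1$ and $\eta=Ks/\sqrt D$, so that $W\le e^{3D}$. Write $\omega=\omega(s)$. If $\omega=0$, replace it by a small positive number with $N\omega^2\le cD$. We first work with the flattened profile $g(\max(r,s))$, whose law we denote by $\bar P$.

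1. *Reference laws.* For a request $x$, put
$$\tilde r=\max\big(\|x-z\|^2-D\eta^2,\ s^2\big)^{1/2}.$$
Let $\beta$ be the projection of $\varphi(\tilde r)$ on $[\frac\omega2,\frac\pi2-\frac\omega2]$. Under $q_z$, the answer is $1$ with probability $\sin^2\beta$. We use Lemma 1 with these laws and $\bar P$.

2. *One request.* Let $z=t+\xi$, $r=\|x-t\|$, $\bar r=\max(r,s)$ and $\alpha=\varphi(\bar r)$. Write $x-t=ru$ with $\|u\|=1$. Dividing $|\tilde r^2-\bar r^2|$ by $\bar r$ gives
$$|\tilde r-\bar r|\le2|\langle u,\xi\rangle|+\big|\|\xi\|^2-D\eta^2\big|/s.$$
Hence $H=2+\sqrt D\,|\tilde r-\bar r|/s$ satisfies $\mathbb E_\xi H^4\le C$. By the definition of $\omega$, we have $|\alpha-\beta|\le\omega H$.

   Also $\sin2\beta\ge2\omega/\pi$ and $|\sin(\alpha+\beta)|\le\sin2\beta+|\alpha-\beta|$. The $\chi^2$-divergence between the two answers is therefore
$$\frac{4\sin^2(\alpha-\beta)\sin^2(\alpha+\beta)}{\sin^22\beta}\le C\omega^2H^4.$$

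3. *All requests.* By Jensen's inequality, $e^\Lambda$ is at most the product over $n$ of the $\xi$-averaged likelihood ratios of the $n$-th answer. Given $t$ and the past, each factor has mean $1+\mathbb E_\xi\chi^2\le1+C\omega^2$. So $\bar{\mathbb E}e^\Lambda\le e^{CN\omega^2}\le e^D$ if $c$ is small.

4. *Success and lucky requests are rare.* Put
$$\Delta_n=(\varphi(s)-\varphi(r_n))_+,\qquad S=\sum_n\Delta_n^2,\qquad \theta=e^{-4D},$$
and let $\mathcal A=\{\|\hat t-t\|\le s\}\cup\{S>\theta\}$. Apply (4) to $F=\mathbf 1_{\|\hat t-t\|\le s}+S/\theta$.

   The density of $\xi$ is at most $(2\pi\eta^2)^{-D/2}$, and $\mathrm{vol}\,B(0,s)\le(2\pi es^2/D)^{D/2}$. So the supremum in (4) is at most
$$(e/K^2)^{D/2}\big(1+N2^D\nu(s)/\theta\big)\le K^{-D}e^{8D}.$$
By the Cauchy–Schwarz inequality, $\bar P(\mathcal A)^2\le\bar{\mathbb E}[e^\Lambda]\,\bar{\mathbb E}[Fe^{-\Lambda}]\le e^{-4D}$.

5. *Return to $g$.* Let $P'$ answer request $n$ as $P$ does if $\sum_{m\le n}\Delta_m^2\le\theta$, and as $\bar P$ does otherwise. This rule depends only on $t$ and the past. The laws $P'$ and $P$ agree outside $\mathcal A$, so $P(\mathcal A)=P'(\mathcal A)$.

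   At step $n$, the Hellinger affinity between the answers of $P'$ and $\bar P$ is $\cos\Delta_n$ or $1$. Along every path, the product of these affinities is at least $1-\theta/2$. The affinity of the full laws is an average of such products, so their total variation distance is at most $\sqrt\theta$. Thus $P(\mathcal A)\le2e^{-2D}\le e^{-D}$. $\square$

**Proof of Theorem 2(i).** If $t\in X/2$ and $x\in X$, then $b+\|x-t\|\le\frac78$. We may therefore use the profile $\min(b+r,\frac78)$. It satisfies $\varphi'(r)\le C/\sqrt{b+r}$, so
$$\omega(s)^2+\nu(s)\le\frac{Cs^2}{D(b+s)}.\tag{6}$$
Theorem 1 with $s=\epsilon$ gives $N\ge cD^2(b+\epsilon)/\epsilon^2$.

For the term in $\delta$, let $s=30\epsilon$, and let $t$ be uniform on the centered cube of diameter $2s$. Comparing volumes gives
$$P(\|t-x\|\le us)\le(3u)^D\qquad\text{for all }x\text{ and all }u>0.\tag{7}$$
Put $\bar r(x)=(\mathbb E_t\|x-t\|^2)^{1/2}$. Let $P_0$ answer $1$ with probability $b+\bar r(x)$, regardless of $t$. Appendix A.1 shows that the Kullback–Leibler divergence of one answer satisfies
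$$\mathbb E_t\,\mathrm{kl}\big(b+\bar r(x),\ b+\|x-t\|\big)\le\frac{Cs^2}{D(b+s)}.\tag{8}$$
Under $P_0$ the output is independent of $t$, so by (7) it fails with probability at least $0.9$. Under $P$ it fails with probability at most $\delta$. The chain rule and the data-processing inequality give
$$\frac{CNs^2}{D(b+s)}\ge\mathrm{KL}(P_0\|P)\ge0.9\log\frac1\delta-\log2\ge0.4\log\frac1\delta.$$
The two bounds on $N$ together prove (i). $\square$

**Proof of Theorem 2(ii).** Here $r_n\le\frac34$. All limits are taken along sequences with $D\to\infty$ and
$$\lambda:=D^2/N\to0.$$
We allow an algorithm to output a list of $e^{o(D)}$ points. Call $\kappa>0$ *unreachable* if, for every such sequence of algorithms, the list meets $B(t,\kappa\lambda)$ with probability tending to $0$.

Every sufficiently small $\kappa$ is unreachable. Indeed, by (6), Theorem 1 applies with $s=\kappa\lambda$ to each member of the list, and a union bound gives probability at most $e^{-D+o(D)}$. We now show that this bound improves itself.

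**Proposition 1.** *If $\kappa_0$ is unreachable and $0<\kappa_1<(3\sqrt3\,\kappa_0)^{1/2}$, then $\kappa_1$ is unreachable.*

It follows that the supremum of the unreachable numbers is at least $3\sqrt3$. This proves (ii), since we may pad the budget to $N=\lfloor\kappa D^2/\epsilon\rfloor$, and then $\epsilon\le\kappa\lambda$.

To prove the proposition, choose $\kappa<\kappa_0$, a large integer $J$ and a small $\gamma>0$ such that
$$\Gamma:=\frac{\gamma^2(1+1/J)}{3\sqrt3\,\kappa}<\log\Big(1+\frac{\gamma^2}{\kappa_1^2}\Big).\tag{9}$$
For the rest of this section, constants may depend on these choices. For $1\le j\le J$, put
$$n_j=\lfloor jN/J\rfloor,\qquad s_j=\kappa\lambda J/j,\qquad A=\min(\log D,\lambda^{-1/2}).$$
Block $j$ is the set of times $n_{j-1}<n\le n_j$, where $n_0=0$. Note that $A\to\infty$ and $A\lambda\to0$.

**Lemma 2 (Nearby requests lie on one side of the optimum).** *With probability tending to $1$, there are unit vectors $e_1,\dots,e_J$ such that, for each $j$, at most $N/D^2$ times $n\le n_j$ satisfy*
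$$r_n\le A\lambda\quad\text{and}\quad\langle x_n-t,e_j\rangle<s_j.\tag{10}$$

**Proof of Lemma 2.** Fix $j$. Draw $M=D^6$ points independently and uniformly from $x_1,\dots,x_{n_j}$. List all averages of $k=\lceil\sqrt D\rceil$ sampled points, with repetitions allowed. This list has $M^k=e^{o(D)}$ members and is computed from $n_j$ requests. Since $\kappa_0$ is unreachable, the list misses $B(t,\frac{\kappa_0}\kappa s_j)$ with probability tending to $1$.

Let $\mathcal H$ be the convex hull of the sampled points that lie in $B(t,A\lambda)$. Each point of $\mathcal H$ is the mean of a distribution on those points. An average of $k$ independent draws from that distribution has mean squared error at most $(A\lambda)^2/k$. So each point of $\mathcal H$ is within $A\lambda/\sqrt k=o(\lambda)$ of the list. This is Maurey's argument [12].

Consequently $\mathrm{dist}(t,\mathcal H)\ge s_j$. By separation, some unit vector $e_j$ satisfies $\langle x-t,e_j\rangle\ge s_j$ on $\mathcal H$. If $\mathcal H$ is empty, take any unit vector. In both cases no sampled point satisfies (10).

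Now condition on $(t,y)$. As $e_j$ varies, the sets defined by (10) form a class of VC dimension at most $D+1$. By the Vapnik–Chervonenkis inequality [13, Theorem 12.5], all their sample frequencies are within $D^{-2}$ of their frequencies among $x_1,\dots,x_{n_j}$, except with probability
$$8(M+1)^{D+1}e^{-MD^{-4}/32}\to0.$$
A union bound over $j$ finishes the proof. $\square$

**Proof of Proposition 1.** We apply Lemma 1 with $\eta=\gamma\lambda/\sqrt D$. Then $\eta/\ell=2\gamma\lambda$, so $W=e^{o(D)}$. We shall construct laws $q_z$ for which
$$\Lambda\le\Gamma D/2+o_P(D).\tag{11}$$
Throughout, we bound $\Lambda$ on the event of Lemma 2.

1. *Reference laws.* Let $G(v)$ be the square root of the projection of $v$ on $[\kappa^2\lambda^2/2,\frac34]$. For $h\in\mathbb R^J$, let $q_{z,h}$ answer $1$ in block $j$ with probability $G(\|x_n-z\|^2+h_j)$. Let $q_z$ be the mixture of the $q_{z,h}$ under $\mu_0=\mathcal N(0,\lambda^4\mathrm{Id})$. For every law $\mu$ on $\mathbb R^J$, Jensen's inequality gives
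$$\log q_z(y)\ge\mathbb E_{h\sim\mu}\log q_{z,h}(y)-\mathrm{KL}(\mu\|\mu_0).$$
This holds pointwise, so $\mu$ may depend on $(t,y,\xi)$.

2. *Removing the common displacement.* Take $\mu=\mathcal N(h^*,\tau^2\mathrm{Id})$, where
$$\tau=\lambda^2/D,\qquad h_j^*=2s_j\langle e_j,\xi\rangle-\|\xi\|^2.$$
Then $\mathbb E_\xi\mathrm{KL}(\mu\|\mu_0)\le J\log D+\mathbb E_\xi\|h^*\|^2/(2\lambda^4)=O(\log D)$.

   Fix $(t,y)$ and a time $n$ in block $j$. The variable $\|x_n-t-\xi\|^2+h_j$ is Gaussian, with mean $r_n^2$ and variance
$$\sigma_n^2=4\eta^2d_n^2+\tau^2,\qquad d_n^2=\|x_n-t-s_je_j\|^2=r_n^2-2s_j\langle x_n-t,e_j\rangle+s_j^2.\tag{12}$$
Put $\ell_1=\log G$ and $\ell_0=\log(1-G)$, and let $Z$ be standard normal. We obtain $\Lambda\le O(\log D)+\sum_nT_n$, where
$$T_n=\log\big(r_n^{y_n}(1-r_n)^{1-y_n}\big)-\mathbb E_Z\,\ell_{y_n}(r_n^2+\sigma_nZ).$$

3. *Requests with $r_n<\kappa\lambda$.* They satisfy (10) with $j=J$, so there are at most $N/D^2$ of them. For these requests $\sigma_n=O(\lambda^2)$. If $y_n=1$, then $T_n\le\log\sqrt2$. If $y_n=0$, then $T_n\le C\,\mathbb E_ZG(r_n^2+\sigma_nZ)\le C\lambda$.

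   Given $t$, the condition $r_n<\kappa\lambda$ depends only on the past. So the sum of $y_n+\lambda$ over the first $\lfloor N/D^2\rfloor$ such requests has expectation $O(\lambda N/D^2)=O(1)$. These requests contribute at most $O_P(1)$. All sums below range over the other requests.

4. *Second-order expansion.* For $r_n\ge\kappa\lambda$, Appendix A.2 proves that
$$T_n\le\tfrac12\sigma_n^2c_n+C(y_n+r_n)\Big(\frac{\lambda}{r_n\sqrt D}\Big)^3,\tag{13}$$
where
$$c_n=-\ell''_{y_n}(r_n^2)=\frac{y_n}{2r_n^4}-\frac{(1-y_n)(1-2r_n)}{4r_n^3(1-r_n)^2}.$$
The error terms in (13) have total expectation $O(N\lambda D^{-3/2})=O(\sqrt D)$.

5. *Replacing $c_n$ by its mean.* Given $t$ and the past, $c_n$ has variance $O(r_n^{-7})$ and mean
$$\bar c_n=\frac1{4r_n^3(1-r_n)}.$$
By orthogonality of martingale increments, the three sums over a block
$$\sum(c_n-\bar c_n)\,r_n^2,\qquad\sum(c_n-\bar c_n)(x_n-t),\qquad\sum(c_n-\bar c_n)$$
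have $L^2$ norms $O(D\lambda^{-2})$, $O(D\lambda^{-3})$ and $O(D\lambda^{-4})$ respectively. By (12), it follows that $\sum\sigma_n^2(c_n-\bar c_n)=O_P(1)$. This bound is uniform over the unit vectors $e_j$, so their dependence on $y$ causes no difficulty.

   Since $\sum\tau^2\bar c_n=O(1)$, we arrive at
$$\Lambda\le\frac{\eta^2}2\sum_n\frac{d_n^2}{r_n^3(1-r_n)}+o_P(D).$$

6. *The main term.* We have $d_n\le(1+J)r_n$ and $\eta^2N/\lambda=\gamma^2D$. The requests with $r_n>A\lambda$ therefore contribute $O(D/A)=o(D)$. Those that satisfy (10) in their own block contribute $O(1/D)$.

   Every other request of block $j$ has $d_n^2\le r_n^2-s_j^2$ by (12), and $r_n=o(1)$. By (3), these requests contribute at most
$$(1+o(1))\,\frac{\eta^2}2\sum_{j=1}^J\frac NJ\cdot\frac2{3\sqrt3\,s_j}=(1+o(1))\frac{\Gamma D}2.$$
This proves (11).

7. *Conclusion.* Choose $\Gamma'$ strictly between the two sides of (9). Apply (5), with radius $\kappa_1\lambda$, to each member of the list. The list meets $B(t,\kappa_1\lambda)$ with probability at most
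$$P(\Lambda>\Gamma'D/2)+e^{o(D)}\,e^{\Gamma'D/2}\,(1+\gamma^2/\kappa_1^2)^{-D/2}\to0.$$

This proves Proposition 1, and with it Theorem 2. $\square$

## 3 Tightness: algorithms matching the lower bounds

**Sketch of the algorithms.** We maintain a ball $B(z,s)$ that contains $t$. Each generation draws many offspring, evaluates each of them once, and moves $z$ away from the losing ones. Algorithm 2 works in any box and gives the right order. Algorithm 3 gives the right constant. Its mutations have length $\sqrt2\,s$, which puts the offspring near the best distance $\sqrt3\,s$ in (3). They are sparse and point inward, so they remain in the cube even when $t$ is a corner.

**Related works.** Estimating a gradient from random perturbations is classical [14, 15]. Combining large mutations with small steps is advocated in [16]. The new elements are the tuning that attains (3) and a treatment of the boundary that preserves the constant.

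> **Algorithm 2. Coarse generation**, with input $(z_0,s,L)$.
> 1. Put $\rho=s/20$, $\eta=\rho/\sqrt D$ and $q=((s+\rho)^2+\rho^2)^{1/2}$.
> 2. Call a coordinate *active* if its side in $X$ has length at least $2\eta$. Form $X_\eta$ by cutting $\eta$ from both ends of each active side and replacing each other side by its midpoint. Let $z$ be the projection of $z_0$ on $X_\eta$.
> 3. Let $n=\lceil C_1D(D+L)(b+s)/s^2\rceil$. Draw $\zeta_1,\dots,\zeta_n$, with independent uniform signs on the active coordinates and zeros elsewhere. Observe $y_l$ at $z+\eta\zeta_l$.
> 4. With $v=\frac1n\sum_ly_l\zeta_l$, return the projection of $z-\frac q{4\eta}v$ on $X$.

> **Algorithm 3. Fine generation**, with input $(z,s,a,\epsilon)$.
> 1. Put $\rho=\sqrt2\,s$, $k=\lceil\max(\epsilon D,\sqrt D)\rceil$ and $n=\lceil3\sqrt3\,aD^2/(2s)\rceil$. Let $\varsigma_i=1$ if $z_i\le0$, and $\varsigma_i=-1$ otherwise. Put $d=\varsigma/\sqrt D$.
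> 2. Draw independent vectors $u_1,\dots,u_n$, each equal to $\varsigma_i/\sqrt k$ on a uniformly random set of $k$ coordinates and to zero elsewhere. Observe $y_l$ at $z+\rho u_l$. Put $v=\sqrt{3/2}\,\frac Dn\sum_ly_l\,(u_l-\sqrt{k/D}\,d)$.
> 3. Average $\lceil D/s\rceil$ evaluations at $z$ to get $m_0$, and as many at $z+\rho d$ to get $m_1$. Put $h=(m_1^2-m_0^2-\rho^2)/(2\rho)$.
> 4. Return the projection of $z-a(v+hd)$ on $X$.

**Theorem 3 (Optimal runtime on the sphere).** *Let $X$ be a box of diameter at most $1$, and let $t\in X$. Suppose that evaluations have independent noise, values in $[0,1]$, and mean $b+\|x-t\|$ for a known $b\ge0$. The following guarantees hold with all requests in $X$.*

*(i) For $\epsilon,\delta\in(0,1)$, a budget of $CD(D+\log\frac1\delta)(b+\epsilon)/\epsilon^2$ gives precision $\epsilon$ with probability at least $1-\delta$.*

*(ii) Let $X$ be the centered cube of diameter $1$, let $b=0$, and fix $\kappa>3\sqrt3$. As $D\to\infty$ and $\epsilon\to0$, a budget of $\kappa D^2/\epsilon$ gives precision $\epsilon$ with probability tending to $1$, uniformly in $t$.*

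Theorems 2 and 3 together give (1) and (2).

**Proof of Theorem 3.** We first analyze one generation of each kind. In both lemmas, $e=z-t$.

**Lemma 3 (Coarse contraction).** *Let $C_1$ be a large enough universal constant, and let $L\ge0$. If $\|z_0-t\|\le s$, then the output of Algorithm 2 is within $0.95s$ of $t$ with probability at least $1-e^{-L}$.*

**Proof of Lemma 3.** The point $t$ is within $\rho$ of $X_\eta$, so $\|e\|\le s+\rho$. The inactive part of $e$ has norm at most $\rho$. Let $r=\|e+\eta\zeta\|$, so that $\mathbb Er\le q$.

For an active coordinate $i$, let $r_\pm$ be the values of $r$ with $\zeta_i=\pm1$. Since $r_+^2-r_-^2=4\eta e_i$,
$$\mathbb Ev_i=\eta e_i\,\mathbb E\frac2{r_++r_-}.$$
The last expectation is at least $1/q$ by Jensen's inequality. Hence $\langle e,\mathbb Ev\rangle\ge\eta(\|e\|^2-\rho^2)/q$.

Bessel's inequality gives $\|\mathbb Ev\|^2\le\mathrm{Var}\,r$. Moreover $\mathrm{Var}\,r\le4\eta^2$, because $\mathrm{Var}(r)\,\mathbb Er^2\le\mathrm{Var}(r^2)\le4\eta^2\|e\|^2$. Therefore
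$$\Big\|e-\frac q{4\eta}\mathbb Ev\Big\|^2\le\frac{\|e\|^2+\rho^2}2+\frac{q^2}4\le\frac34q^2\le(0.92s)^2.$$

For the fluctuations, fix a unit vector $w$, and put $V=\langle w,\zeta\rangle$ and $m=b+2s$. For $0\le\theta\le1$, convexity and the bound $\mathbb E[y\mid\zeta]\le m$ give
$$\log\mathbb Ee^{\theta(yV-\mathbb E[yV])}\le\mathbb E\big[y(e^{\theta V}-1-\theta V)\big]\le m(e^{\theta^2/2}-1)\le m\theta^2.$$
Apply Chernoff's bound with $\theta^2=(L+2D)/(nm)\le1$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^D$ points. With probability at least $1-e^{-L}$,
$$\|v-\mathbb Ev\|\le4\sqrt{m(L+2D)/n}.$$
Since $q/(4\eta)\le6\sqrt D$, this moves the output by at most $0.03s$ when $C_1$ is large. Projection on $X$ does not increase the distance to $t$. $\square$

**Lemma 4 (Fine contraction).** *In the setting of (ii), fix $a\in(0,\frac14)$. Suppose that $z\in X$, $\|z-t\|\le s$ and $\epsilon\le s\le\epsilon/a$. Then the output of Algorithm 3 is within $s\sqrt{1-a+2a^2}$ of $t$ with probability $1-o(1)$, uniformly in $z,t,s$.*

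**Proof of Lemma 4.** We have $k\to\infty$ and $k/D\to0$. Each coordinate moves inward by at most $\rho/\sqrt k=o(D^{-1/2})$, so the requests eventually lie in $X$.

Let $\Pi$ be the orthogonal projection on $d^\perp$. The vector $\tilde u=u-\sqrt{k/D}\,d$ is centered, has norm at most $1$, and has covariance
$$\Sigma=\frac{D-k}{D(D-1)}\,\Pi\preceq\frac1D\,\mathrm{Id}.$$

*The mean of $v$.* Put $V=\langle e,\tilde u\rangle$ and $r=\|e+\rho u\|$. Then $r^2=q^2+2\rho V$, where now
$$q^2=\mathbb Er^2=\|e\|^2+2s^2+o(s^2).$$
The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17, Theorem 4]. This gives $\mathbb EV^4\le s^4/(kD)+3s^4/D^2\le4s^4/(kD)$. Also
$$|r-q-\rho V/q|=\frac{(r-q)^2}{2q}\le\frac{2\rho^2V^2}{q^3}.$$
By the Cauchy–Schwarz inequality in each direction, $\mathbb E[r\tilde u]$ differs from $\frac\rho q\Sigma e$ by a vector of norm $O(s/(D\sqrt k))$. Hence
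$$\mathbb Ev=\theta\,\Pi e+o(s),\qquad\theta=\frac{\sqrt3\,s}{\sqrt{\|e\|^2+2s^2}}\in\big[1,\sqrt{3/2}\,\big].$$

*The direction $d$.* The averages $m_0$ and $m_1$ have variance $O(s^2/D)$, so $h=\langle e,d\rangle+o_P(s)$. It follows that
$$e-a(\mathbb Ev+hd)=e'+o_P(s),\qquad e'=(1-a\theta)\,\Pi e+(1-a)\langle e,d\rangle d.$$
The vector $e'$ is deterministic, and $\|e'\|\le(1-a)s$.

*The fluctuations of $v$.* The vectors $U_l=y_l\tilde u_l-\mathbb E[y\tilde u]$ have norm at most $2$. Their covariance $\Sigma'$ satisfies $\Sigma'\preceq\frac{3s}D\mathrm{Id}$ and $\mathrm{tr}\,\Sigma'\le q$. Therefore $\mathrm{Var}\langle e',v\rangle=O(s^4/D)$, and
$$\mathbb E\|v-\mathbb Ev\|^2\le\frac{3D^2q}{2n}\le(1+o(1))\frac{s^2}a.$$
Moreover,
$$\mathrm{Var}\Big(\Big\|\sum_lU_l\Big\|^2\Big)=n\,\mathrm{Var}\big(\|U_1\|^2\big)+2n(n-1)\,\mathrm{tr}(\Sigma'^2)\le12ns+\frac{18n^2s^2}D.$$
Thus $\mathrm{Var}(\|v-\mathbb Ev\|^2)=O(s^4/D)$. By Chebyshev's inequality,
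$$\|e-a(v+hd)\|^2\le(1-a)^2s^2+as^2+o_P(s^2)=(1-a+a^2)s^2+o_P(s^2).\qquad\square$$

We now prove (i). Let $m$ be the least integer with $0.95^m\le\epsilon$. Starting anywhere in $X$, run Algorithm 2 for $i=m,m-1,\dots,1$, with $s=0.95^{m-i}$ and $L=\log\frac1\delta+i$. The failure probabilities sum to at most $\delta$. Since $s\ge0.95^{1-i}\epsilon$, the total cost is at most
$$C\sum_{i\ge1}0.95^{\,i}\,D\Big(D+\log\frac1\delta+i\Big)\frac{b+\epsilon}{\epsilon^2},$$
which has the stated order.

For (ii), first use (i) with precision $\epsilon/a$ and $\delta=e^{-D}$. This costs at most $CaD^2/\epsilon$. Then repeat Algorithm 3, multiplying $s$ each time by $\vartheta=\sqrt{1-a+2a^2}$, until $s\le\epsilon$. The number of these generations depends only on $a$, so they all succeed with probability $1-o(1)$.

Since $1-\vartheta\ge a(1-2a)/2$, these generations cost at most
$$(1+o(1))\frac{3\sqrt3\,aD^2}{2\epsilon(1-\vartheta)}\le(1+o(1))\frac{3\sqrt3}{1-2a}\cdot\frac{D^2}\epsilon.$$
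It remains to choose $a$ so small that $Ca+3\sqrt3/(1-2a)<\kappa$. $\square$

We finally match Theorem 1. From now on, $D\ge2$, the profile $g$ is known, $t\in B(0,R)$, and requests may lie anywhere in $\mathbb R^D$. Define
$$I(s)=\sup_{r>0}\ \min(1,r/s)^D\,\big[\varphi(r+s/\sqrt D)-\varphi(r)\big]^2.$$

**Theorem 4 (Every profile).** *Let $\epsilon<R$ and $\delta\le\frac12$. For $1\le i\le\lceil\log_{5/4}(R/\epsilon)\rceil$, put $s_i=50(5/4)^i\epsilon$ and $L_i=\log(2i^2/\delta)$. Precision $\epsilon$ is reached with probability at least $1-\delta$ using a budget of*
$$C\sum_i\min\Big\{\frac{DL_i}{\omega(s_i)^2},\ \frac{DL_i+\log(10/I(s_i))}{I(s_i)}\Big\}.$$

**Proof of Theorem 4.** Fix $i$, and write $s=s_i$, $L=L_i$ and $\sigma=s/50$. Given $z$ with $\|z-t\|\le\sigma$, we find a point within $0.8\sigma$ of $t$ with probability at least $1-e^{-L}$, at the cost of the $i$-th term. This suffices, because $\sum_ie^{-L_i}\le\delta$.

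1. *A test.* Let $w=s/(M\sqrt D)$, where $M\ge200$ is a large universal integer. Cut a nearly optimal interval in the definition of $\omega$ or $I$ into $M$ equal parts. This gives a radius $r$, with increment $\Delta=\varphi(r+w)-\varphi(r)$, satisfying whichever of the following we choose:
$$r\ge s\ \text{ and }\ \Delta\ge\frac{\omega(s)}{2M},\qquad\text{or}\qquad\min(1,r/s)^D\Delta^2\ge\frac{I(s)}{2M^2}.\tag{14}$$
The Bernoulli laws with parameters $g(r)$ and $g(r+w)$ have affinity $\cos\Delta\le e^{-\Delta^2/2}$. So their likelihood-ratio test on $\lceil2\Delta^{-2}\log\frac1\alpha\rceil$ evaluations has both errors at most $\alpha$.

   This test is a threshold on the number of losses. Applied at $x$, it answers "far" with a probability that is nondecreasing in $\|x-t\|$. This probability is at most $\alpha$ at distance $r$ and at least $1-\alpha$ at distance $r+w$.

2. *Case $r\ge2\sigma$: calibration.* Take $\alpha=0.01$, and let $u$ be uniform on the unit sphere. Let $m(\rho)$ be the probability of the answer "far" at $z+\rho u$. Then $m(r-\sigma)\le0.01$ and $m(r+w+\sigma)\ge0.99$.

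   Bisect this interval, estimating $m$ to within $0.05$ at each midpoint. With probability at least $1-e^{-L}/2$, we obtain $r-\sigma\le\rho\le\rho'\le\rho+w$ with $m(\rho)\le0.55$ and $m(\rho')\ge0.45$. This takes $O((L+\log D)\log D)=O(DL)$ tests.

3. *Case $r\ge2\sigma$: the move.* We use the averaging estimator of one-bit sensing [18]. Let $v$ be the average of $\mathbf 1_{\text{far}}\,u$ over $\lceil CDL\rceil$ independent tests at points $z+\rho u$. Return $z-\frac\sigma4v/\|v\|$, or $z$ if $v=0$. Put $e=z-t$. If $\|e\|<\sigma/2$, any such move succeeds, so assume $\|e\|\ge\sigma/2$.

   Put $V=\langle u,e\rangle/\|e\|$ and $\varrho=\|e+\rho u\|$. Then $\varrho^2=\rho^2+\|e\|^2+2\rho\|e\|V$. By calibration, each of the events $\{\varrho\ge r+w\}$ and $\{\varrho\le r-w\}$ has probability at most $0.56$. The remaining event confines $V$ to an interval of length at most $8w/\sigma=400/(M\sqrt D)$.

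   The density of $V$ is at most $\sqrt D$ when $D\ge3$, and $V$ has no atom when $D=2$. So for $M$ large, every interval of this length has probability at most $0.01$. Each of the two events above then has probability at least $0.43$.

   Let $\psi(V)$ be the conditional probability of "far", which is nondecreasing in $V$. With $V'$ an independent copy of $V$,
$$\mu:=\mathbb E[\psi(V)V]=\tfrac12\mathbb E\big[(\psi(V)-\psi(V'))(V-V')\big]\ge\tfrac12(0.43^2-0.01)\cdot0.98\cdot\frac{200}{M\sqrt D}.$$
By symmetry, $\mathbb Ev=\mu e/\|e\|$. The mean of $\|v-\mathbb Ev\|$ is at most $(CDL)^{-1/2}$. For $C$ large, the bounded-differences inequality gives $\|v-\mathbb Ev\|\le\mu/10$ with probability at least $1-e^{-L}/2$.

   In that case $v/\|v\|$ is within $\frac15$ of $e/\|e\|$, and the new error is at most $\|e\|-\frac\sigma4+\frac\sigma{20}\le0.8\sigma$. The cost is $O(DL/\Delta^2)$, which is within the required bound by (14).

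4. *Case $r<2\sigma$.* Take an $r/8$-net of $B(z,3\sigma)$ with at most $(1+48\sigma/r)^D\le H:=(s/r)^D$ points. Test each point with $\alpha=e^{-L}/H$. Call $t'\in B(z,\sigma)$ *consistent* if no net point within distance $r$ of $t'$ was declared far, and every net point at distance at least $r+w$ was. Return any consistent point.

   With probability at least $1-e^{-L}$, the optimum $t$ is consistent. If $t'\ne t$ is also consistent, consider a net point within $r/8$ of $t+\frac78r\frac{t-t'}{\|t-t'\|}$. It is within $r$ of $t$, and at distance at least $\|t-t'\|+\frac34r$ from $t'$. Hence $\|t-t'\|<w+r/4\le\frac34\sigma$.

   The cost is $O(H(L+\log H)/\Delta^2)$. By (14), $H/\Delta^2\le2M^2/I(s)$ and $H\le5M^2/I(s)$, which gives the required bound. $\square$

Let $N_g^*(\epsilon)$ be the least budget for precision $\epsilon$ at confidence $\frac12$ in this setting. Put $I_\rho=\inf_{\epsilon\le s\le\rho}I(s)$.

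**Corollary 1.** *For every profile $g$ and every $\epsilon\le R/K$,*
$$\frac{cD}{I_{R/K}\,\log(10/I_{R/K})}\ \le\ N_g^*(\epsilon)\ \le\ \frac{CD\,\log^2(2R/\epsilon)\,\log(10/I_{63R})}{I_{63R}}.$$
*A bound is read as $+\infty$ when its modulus is zero.*

**Proof of Corollary 1.** The upper bound follows from Theorem 4. For the lower bound, note that $\omega(s)^2\le I(s)$. If $x$ is uniform in $B(0,s)$, then $U=(\|x\|/s)^D$ is uniform on $[0,1]$. Covering $[\|x\|,s]$ by $\lceil\sqrt D\rceil$ intervals of length $s/\sqrt D$ gives
$$(\varphi(s)-\varphi(\|x\|))^2\le4D\min(1,I(s)/U).$$
Hence $\nu(s)\le2I(s)\log(10/I(s))$. Now apply Theorem 1 at each $s\in[\epsilon,R/K]$. $\square$

**Examples.** For power laws the logarithms disappear. In the table, constants depend only on $p>0$, the radius $R$ is a small enough constant, and $\epsilon\le R/K$.

| $g(r)$ | order of $\omega(s)^2$ | order of $N_g^*(\epsilon)$ |
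|---|---|---|
| $\min(r^p,\frac34)$ | $s^{\min(p,2)}/D$ | $D^2/\epsilon^{\min(p,2)}$ |
| $\min(\frac13+r^p,\frac34)$ | $s^{\min(2p,2)}/D$ | $D^2/\epsilon^{\min(2p,2)}$ |
| $\min(r^p,1)$, with $p\ge1$ | $s/\sqrt D$ | $D^{3/2}/\epsilon$ |

In the first two rows, $\varphi'$ has order $r^{p/2-1}$ and $r^{p-1}$ respectively, until $g$ saturates. In the third row, $\varphi$ is $\frac12$-Hölder, and this exponent is attained at $r=1$. This gives the middle column.

In all three rows, $\varphi(s)-\varphi(0)\le C(\varphi(2s)-\varphi(s))\le C\sqrt D\,\omega(s)$, so $\nu(s)\le C\omega(s)^2$. The sum in Theorem 4 has the order of its first term. Theorems 1 and 4 then give the last column.

The third profile is one for which [1] observed a lower bound of order $1/\epsilon$ whatever the value of $p$. The table shows that this rate is attained for every $p\ge1$, by sampling near the sphere on which a loss becomes certain.

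## 4 Conclusion

The runtime of the Bernoulli sphere problem is now known up to a universal factor in dimension, precision, confidence and offset. Without offset, its leading constant in high dimension is $3\sqrt3$. This constant has a geometric origin: an algorithm that has not located the optimum cannot surround it with nearby requests.

**Further work.** Our algorithms take $\epsilon$ as an input, and Theorem 4 uses the profile $g$. We do not determine the cost of adapting to an unknown profile. The two sides of Corollary 1 differ by logarithms and by a constant factor in $R$. The latter can matter exponentially in $D$ when $g$ is so flat that the search must begin exhaustively. The leading constant in fixed dimension also remains open.

## A Two elementary estimates

**A.1 Proof of (8).** Write $r=\|x-t\|$, $\bar r=\bar r(x)$ and $v=r/\bar r-1$. Direct computation gives $\bar r^2=\|x\|^2+s^2/3$ and
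$$\mathrm{Var}(r^2)=\frac{4\|x\|^2s^2}{3D}+\frac{4s^4}{45D}.$$
Since $|v|\le|r^2/\bar r^2-1|$, we get $\mathbb Ev^2\le2s^2/(D\bar r^2)$.

Let $\Psi(v)=v-\log(1+v)$. For $p,p'\le\frac78$,
$$\mathrm{kl}(p,p')=\int_{p'}^p\frac{p-u}{u(1-u)}\,du\le8p\,\Psi(p'/p-1).$$
Let $\theta\in[0,1]$. If $v\ge0$, then $\Psi(\theta v)\le\theta^2v^2/2$. If $v<0$, the power series gives $\Psi(\theta v)\le\theta^2\Psi(v)$. Taking $\theta=\bar r/(b+\bar r)$, we obtain
$$\mathrm{kl}(b+\bar r,b+r)\le\frac{C\bar r^2}{b+\bar r}\Big(v^2+\log_+\frac{\bar r}{30r}\Big).$$
Since $r\ge\bar r-2s$, the logarithm vanishes unless $\bar r<3s$. In that case, (7) bounds its expectation by
$$\int_0^\infty P(r\le se^{-u}/10)\,du\le\frac1D\le\frac{9s^2}{D\bar r^2}.$$
Finally $\bar r\ge s/\sqrt3$, and (8) follows. $\square$

**A.2 Proof of (13).** Drop the index $n$, and put $\beta=\lambda/(r\sqrt D)$. By (12), $\sigma/r^2\le C\beta$. For $v\in\mathbb R$, put $w=|v-r^2|/r^2$. Let $\mathcal E(v)$ be the remainder of the second-order Taylor expansion of $\ell_y$ at $r^2$.

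If $w\le\frac13$, then $G(v)=\sqrt v$, because $\kappa\lambda\le r\le\frac34$. On this range, $|\ell_y^{(i)}(v)|\le C(y+r)r^{-2i}$ for $i=1,2,3$. Hence $|\mathcal E(v)|\le C(y+r)w^3$.

If $w>\frac13$, the linear and quadratic Taylor terms are at most $C(y+r)w^3$ in absolute value. Moreover,
$$|\ell_0(v)-\ell_0(r^2)|\le Crw,\qquad|\ell_1(v)-\ell_1(r^2)|\le w+\log\frac{\sqrt2\,r}{\kappa\lambda}\le w+\frac C\beta.$$

In both cases $|\mathcal E(v)|\le C(y+r)(w^3+w^4/\beta)$. At $v=r^2+\sigma Z$, this bound has expectation at most $C(y+r)\beta^3$, and the linear Taylor term has expectation zero. This gives (13). $\square$
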